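# Gaussian Noise Makes Boosting by Reweighting Consistent for Regression Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression booster can steer its weak learner by changing the labels, or by changing only the weights of the examples. Zemel and Pitassi proposed an exponentiated squared error objective for boosting of the second kind. We ask what this objective learns from noisy labels, when the weak learner performs weighted least squares and the target is a convex combination of $[-1,1]$-valued hypotheses. Without noise, or with bounded or Student noise, every reweighting booster making polynomially many calls has worst-case error bounded away from zero. With Gaussian noise of variance $s^2$, minimizing the Zemel–Pitassi objective on $n$ examples gives mean squared error at most

$$\frac{\theta\coth\theta+o(1)}{4\ln n},\qquad\text{where }\ \theta\tanh\theta=\frac1{2s^2}.$$

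This takes polylogarithmically many calls and no knowledge of $s$. It is minimax optimal among such boosters, including the constant. These statements hold over base classes of any capacity between $(\ln n)^3$ and $n^{o(1)}$.

**Keywords:** boosting, regression problems, label noise, reweighting, minimax rates

## 1 Introduction

Boosting was conceived as a way of improving a learner by presenting the same examples under different distributions (Schapire, 1990; Freund & Schapire, 1997). Most regression boosters depart from this scheme and replace the labels by residuals. Zemel & Pitassi (2001) kept to it. Their algorithm weights each example by the exponential of its accumulated squared error and averages the resulting hypotheses. They stress that all the hypotheses are thereby aimed at one function.

Their theorem concerns training residuals. Their synthetic benchmark, however, has Gaussian label noise, and the quantity of interest there is the regression function. *Can their objective recover from noisy labels a regression function that no single hypothesis fits?* One would expect not. The weights pile up on the noisiest examples, and in classification random noise is known to defeat convex potential boosters (Long & Servedio, 2010).

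We show that it can, and that the noise is the reason. Reweighting a Gaussian label by an exponentiated squared error shifts its mean along the residual, so the algorithm fits residuals without altering any label. We determine exactly how much this mechanism can achieve. The best worst-case error of any reweighting booster is asymptotic to $K(s)/\ln n$, where $K(s)=\frac14\theta\coth\theta$, and the Zemel–Pitassi objective attains it. The constant $K(s)$ *decreases* as the noise grows. With clean labels, the worst-case error is asymptotically at least $1/2$.

Section 2 fixes the model and reviews earlier work, and Section 3 presents the algorithm. Section 4 proves the upper bound. Section 5 proves the lower bounds and compares reweighting with residual fitting.

## 2 A Brief Survey of Reweighting and Relabeling

Let $H$ be a class of functions from $X$ to $[-1,1]$. We say that $H$ has *capacity at most* $d$, where $d\ge1$, if

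$$\mathbf E\sup_{h\in H}\Big|\sum_j\sigma_j\alpha_jh(x_j)\Big|\le\sqrt d\,\|\alpha\|_2$$

for all finite sequences of points $x_j$ and reals $\alpha_j$. Here the $\sigma_j$ are independent uniform signs. This is the usual Rademacher complexity condition. A finite class has capacity at most $2\ln(2|H|)$, and a class of pseudo-dimension $D\ge1$ has capacity $O(D)$. We assume that all suprema are measurable.

A *problem* consists of a class $H$, a distribution $\mathcal D$ on $X$, a target $g$ in the convex hull of $H$, and a procedure **WeakLearn**. The examples $(x_i,y_i)$, $i\le n$, are independent, with $x_i\sim\mathcal D$ and $y_i=g(x_i)+\xi_i$. The noise $\xi_i$ has a fixed law and is independent of $x_i$. Given a distribution $p$ on the examples, **WeakLearn** returns some $f\in H$ minimizing $\sum_ip_i(f(x_i)-y_i)^2$.

A *reweighting booster* sees the examples, but has access to $H$ only through such calls. It may be randomized and adaptive, may use unlimited computation, and may output any function $\hat y$. Its error is $\|\hat y-g\|^2$, in the norm of $L_2(\mathcal D)$.

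Early reweighting methods for regression include those of Drucker (1997) and Avnimelech & Intrator (1999). Kégl (2003) and Hanneke, Kontorovich & Sadigurschi (2019) analyze weighted medians, and Qian & Ge (2026) extend that analysis, with generalization bounds, to vector outputs. These analyses, like that of Zemel and Pitassi, bound how often a residual exceeds a tolerance inherited from the weak hypotheses. They do not reduce the tolerance, and so do not give convergence to $g$.

Convergence to $g$ is well understood when the labels may be changed (Lee, Bartlett & Williamson, 1996; Zhang & Yu, 2005), as they are in the methods of Duffy & Helmbold (2000) and Friedman (2001). We know of no earlier consistency theorem or minimax bound for reweighting boosters in the model above.

For a single hypothesis, the Zemel–Pitassi objective is a form of tilted empirical risk (Li et al., 2021). As the tilt grows it approaches Chebyshev regression, whose statistical behavior under bounded noise is studied by Yi & Neykov (2021). The order $1/\ln n$ is familiar as the squared error of the midrange of a Gaussian sample. There it reflects an inefficient choice of estimator, whereas here it is forced on every reweighting booster.

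## 3 The Objective Function under Gaussian Noise

An *ensemble* is a finite list of hypotheses $f_t\in H$ with coefficients $c_t\ge0$. We describe it by the total $C=\sum_tc_t$ and the distribution $\nu$ giving mass $c_t/C$ to $f_t$. When $C=0$, we let $\nu$ be arbitrary. Put

$$\hat y_\nu(x)=\sum_h\nu(h)h(x),\qquad \ell_\nu(x,y)=\sum_h\nu(h)(h(x)-y)^2 .$$

The objective of Zemel and Pitassi, with threshold $\tau$, is

$$J(C,\nu)=\frac1n\sum_{i=1}^n\exp\big(C[\ell_\nu(x_i,y_i)-\tau]\big).\tag{3.1}$$

The *training distribution* $p$ of the ensemble is proportional to the terms of this sum. We write $\mathbf E_p$ for the average under $p$.

Suppose that $\xi\sim N(0,s^2)$, and put $\lambda=1/(2s^2)$. At a fixed input, the weight is proportional to $\exp(C(y-\hat y_\nu)^2)$. For $C<\lambda$, completing the square shows that the reweighted label is Gaussian with mean

$$g+\frac{C}{\lambda-C}\,(g-\hat y_\nu).\tag{3.2}$$

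Thus the next hypothesis is aimed at the target plus a multiple of the residual. This is a regression counterpart of the population calculation for AdaBoost by Friedman, Hastie & Tibshirani (2000). The multiple diverges as $C$ approaches $\lambda$, but so does the expectation of $J$. The analysis must therefore work at the point where the empirical objective stops approximating its expectation.

We minimize (3.1) by the following procedure.

**Boosting Algorithm with Shrinkage**

1. Input: the examples, **WeakLearn**, and $\delta\in(0,1)$.
2. Set $\tau=(1-\delta)\max_iy_i^2$. Start with the empty ensemble and uniform $p$.
3. Iterate, at most $(\ln n)^4$ times:
   - Call **WeakLearn** on $p$ to get $f$. If $\mathbf E_p(f-y)^2>\tau-\delta$, go to step 4.
   - Add $f$ with the coefficient $c\in[0,1]$ that minimizes $J$.
   - Multiply all coefficients by the factor $\beta\in[0,1]$ that minimizes $J$.
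   - Let $p$ be the new training distribution.
4. Output $\hat y=\sum_tc_tf_t/\sum_tc_t$, or $0$ if the denominator vanishes.

The objective, weights and output rule are those of Zemel and Pitassi. We select and accept a hypothesis by the derivative of $J$ at $c=0$, and we add the search over $\beta$. They mention shrinkage as a possible extension. Rescaling the whole ensemble is an idea from relaxed greedy approximation (Jones, 1992; Lin, Wang & Xu, 2015).

Call an ensemble *stationary* if its training distribution satisfies

$$C\,(\mathbf E_p\ell_\nu-\tau)\le0,\qquad \mathbf E_p(h-y)^2\ge\tau-\delta\quad\text{for all }h\in H.\tag{3.3}$$

The search over $\beta$ enforces the first condition, and the stopping test certifies the second. Differentiating (3.1) shows that every exact minimizer of $J$ is also stationary.

## 4 Proof of Consistency

Fix $s>0$ and write $L=\ln n$. For $\kappa>0$, let $\theta_\kappa$ be the positive root of $\theta\tanh\theta=\kappa$, and set

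$$K(s)=\frac{\theta_\lambda^2}{4\lambda}=\frac{\theta_\lambda\coth\theta_\lambda}{4}.$$

We let $d$ and $\delta$ depend on $n$, put $\Delta=\delta L$, and assume that

$$\delta\to0,\qquad \frac{\Delta}{\sqrt L+\ln d}\to\infty.\tag{4.1}$$

Such a $\delta$ exists whenever $d=n^{o(1)}$. For polylogarithmic $d$ one can take $\delta=L^{-1/4}$. All asymptotic estimates in this section are uniform over problems of capacity at most $d$.

**Theorem 1:** *Assume $N(0,s^2)$ noise and (4.1), and let $\epsilon>0$. With probability tending to one, the algorithm returns a stationary ensemble after $o(L^4)$ calls, and every stationary ensemble satisfies*

$$\lambda<C<\lambda+\epsilon,\qquad \|\hat y_\nu-g\|^2\le\frac{K(s)+\epsilon}{\ln n}.$$

We will show that most of the weight falls on examples whose noise is nearly maximal, but which are still numerous enough for uniform convergence. Stationarity on those examples then bounds the error, through the following inequality.

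**Lemma 1:** *Let $\kappa>0$, $\theta=\theta_\kappa$, $G(u)=(u-\kappa)e^u$, and $c_\kappa=(\sinh\theta+\theta/\cosh\theta)/(2\theta)$. For all $v\ge0$ and all real $t$,*

$$\tfrac12\,[G(v+t)+G(v-t)]\ge c_\kappa(t^2-\theta^2).$$

**Proof:** We may take $t\ge0$. With $\varphi(t)=t\tanh t$, the left side equals $e^v(v+\varphi(t)-\kappa)\cosh t$.

At $v=0$ this is $F(t)=t\sinh t-\kappa\cosh t$. We have $F(\theta)=0$ and

$$\frac{F'(t)}t=\frac{\sinh t}{t}\,(1-\kappa+t\coth t).$$

Both factors increase, the first is positive, and their product at $\theta$ is $2c_\kappa>0$. So $F'(t)\le2c_\kappa t$ below $\theta$ and $F'(t)\ge2c_\kappa t$ above it. This proves the case $v=0$.

If $\varphi(t)\ge\kappa-1$, the left side is nondecreasing in $v\ge0$, and we are done. Otherwise $\kappa>1$ and $t<t_1$, where $\varphi(t_1)=\kappa-1$. The minimum over $v$ is then

$$M(t)=-e^{\kappa-1-\varphi(t)}\cosh t.$$

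Since $M'(t)/t=e^{\kappa-1-\varphi(t)}/\cosh t$ decreases, $M$ is a concave function of $t^2$. It therefore suffices to check $t=t_1$, where $M=F$, and $t=0$, where we need $c_\kappa\theta^2\ge e^{\kappa-1}$.

As $\theta>\kappa>1$,

$$2c_\kappa\theta^2=(\kappa+\theta^2-\kappa^2)\cosh\theta\ge\theta\cosh\theta.$$

The function $r\mapsto e^{1-\varphi(r)}\,r\cosh r$ has logarithmic derivative $1/r-r/\cosh^2r>0$. At the point where $\varphi(r)=1$, its value is $\sinh r+1/\sinh r\ge2$. That point lies below $\theta$, so $\theta\cosh\theta\ge2e^{\kappa-1}$. ∎

Write $P_n$ for the sample average and $P$ for the expectation over one example. Decompose the loss as

$$\ell_\nu=\xi^2+u_\nu,\qquad u_\nu=v_\nu-2b_\nu\xi,$$

where $b_\nu=\hat y_\nu-g$ and $v_\nu=\sum_h\nu(h)(h-g)^2\ge0$. Then $|u_\nu|\le4+4|\xi|$. Fix $\nu^*$ with $\hat y_{\nu^*}=g$, so that $u_{\nu^*}=\sum_h\nu^*(h)h^2-g^2\le1$.

We rescale the noise and the total coefficient by

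$$z=\frac{L-\lambda\xi^2}{\Delta},\qquad C_a=\lambda\Big(1+\frac a\Delta\Big),\qquad W_a=\frac{\sqrt{\pi L}}{\Delta}\,e^{\lambda\xi^2-az}.$$

For a Borel set $S\subseteq[0,\infty)$, let $1_S$ indicate that $z\in S$. The variable $\omega=\lambda\xi^2$ has density $e^{-\omega}/\sqrt{\pi\omega}$, so

$$P[1_SW_a]=\int_{S\cap[0,1/\delta)}\frac{e^{-az}}{\sqrt{1-\delta z}}\,dz.\tag{4.2}$$

For fixed $S$ and $a>0$, this tends to $\int_Se^{-az}dz$. Indeed, dominated convergence applies on $z\le1/(2\delta)$, and the rest contributes at most $(2/\delta)e^{-a/(2\delta)}$.

**Lemma 2:** *Fix $A>0$ and $I=[z_0,z_1]\subset(0,\infty)$. Let $\Psi(u)$ be $e^u$ or $ue^u$. Then*

$$\mathbf E\sup_{0\le a\le A}\ \sup_\nu\big|(P_n-P)[1_IW_a\Psi(C_au_\nu)]\big|\to0 .$$

**Proof:** We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12): if the functions $\phi_i$ are $\Gamma$-Lipschitz and vanish at $0$, then for bounded $T\subset\mathbb R^n$,

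$$\mathbf E\sup_{t\in T}\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\le2\Gamma\,\mathbf E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

Let $\psi(\xi,u)$ be bounded by $\Gamma$ and $\Gamma$-Lipschitz in $u$, for $z\in I$ and $|u|\le4+4|\xi|$. Let $w_i$ be the value of $1_IW_0$ on example $i$. Condition on the sample, subtract $\psi(\xi_i,0)$, and contract:

$$\mathbf E_\sigma\sup_\nu\Big|\sum_i\sigma_iw_i\psi(\xi_i,u_\nu(x_i,\xi_i))\Big|\le\Gamma\|w\|_2+2\Gamma\,\mathbf E_\sigma\sup_\nu\Big|\sum_i\sigma_iw_iu_\nu(x_i,\xi_i)\Big|.$$

Since $u_\nu$ is linear in $\nu$, the last supremum may be taken over single hypotheses $h$. For $z\in I$, the quantity $u_h$ is a function of $h(x)$ whose size and Lipschitz constant are $O(\sqrt L)$. A second contraction and the capacity bound show that the right side is $O(\Gamma\sqrt{Ld})\,\|w\|_2$.

For large $n$ we have $1_IW_0\le ne^{-z_0\Delta}$, and $P[1_IW_0]=O(1)$ by (4.2). Hence $\mathbf E\|w\|_2^2=O(n^2e^{-z_0\Delta})$. By symmetrization,

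$$\mathbf E\sup_\nu\big|(P_n-P)[1_IW_0\,\psi(\xi,u_\nu)]\big|=O\big(\Gamma\sqrt{Ld}\;e^{-z_0\Delta/2}\big).\tag{4.3}$$

Now put $\psi_a(\xi,u)=e^{-az}\Psi(C_au)$. Both $\psi_0$ and $\partial_a\psi_a$ meet the conditions above with $\Gamma=e^{O(\sqrt L)}$, uniformly in $a\in[0,A]$. Writing $\psi_a=\psi_0+\int_0^a\partial_r\psi_r\,dr$ bounds the quantity in the lemma by $1+A$ times the right side of (4.3). This tends to zero by (4.1). ∎

**Proof of Theorem 1:** Fix $\kappa>\lambda$ and $\eta\in(0,1)$.

*Termination.* The density of $\omega$ gives $nP(\omega>L)\to0$ and $nP(\omega>L-\sqrt L)\to\infty$. So with probability $1-o(1)$,

$$L-\sqrt L\le\max_i\lambda\xi_i^2\le L.$$

We work on this event. Every example then has $z\ge0$, and $\lambda\max_iy_i^2=L+O(\sqrt L)$. For large $n$, it follows that $\lambda\tau=L-\rho\Delta$ with $\rho\in[\frac12,2]$.

The label of largest magnitude has $\delta|y|\ge2$ for large $n$. Every hypothesis has loss at least $(|y|-1)^2\ge\tau$ on that example, so $J\ge1/n$ for every ensemble.

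All losses lie in $[0,B]$, where $B=(1+\max_i|y_i|)^2=\Theta(L)$. By Hoeffding's lemma, adding an accepted hypothesis with coefficient $c$ multiplies $J$ by at most $\exp(-c\delta+c^2B^2/8)$. The choice $c=4\delta/B^2$ gives $\exp(-2\delta^2/B^2)$, and shrinkage cannot increase $J$. Since $J$ starts at $1$, the stopping test is triggered within $O(L^3/\delta^2)=o(L^4)$ calls.

*Locating $C$.* Substituting the definitions gives

$$J(C_a,\nu)=N\,e^{a\rho}\,P_n[W_ae^{C_au_\nu}],\qquad N=\frac{\Delta e^{-\lambda\tau}}{\sqrt{\pi L}}.\tag{4.4}$$

Let $(C_a,\nu)$ be any stationary ensemble, where a priori we know only that $a\ge-\Delta$. By Jensen's inequality and (3.3),

$$\frac{J(C_1,\nu^*)}{J(C_a,\nu)}=\mathbf E_p\exp\big(C_1(\ell_{\nu^*}-\tau)-C_a(\ell_\nu-\tau)\big)\ge e^{-C_1\delta}.$$

By (4.2) and Markov's inequality, $P_nW_1\le1/\eta$ outside an event of probability $\eta+o(1)$. Using $u_{\nu^*}\le1$ and $C_1\le2\lambda$, we obtain

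$$J(C_a,\nu)/N\le K_0:=e^{2+4\lambda}/\eta.\tag{4.5}$$

Choose a constant $A>3$ with $\min\{e^{A/4}/8,\ (A-3)/e\}>K_0$. We claim that $1/A<a<A$.

On the sample, $\lambda(\ell_\nu-\tau)=\Delta(\rho-z)+O(\sqrt L)$. Thus the terms of $J$ with $z\le1/4$ increase with $a$, and those with $z\ge3$ decrease. Also, for every $C\ge0$, the average of $e^{Cu_\nu}$ over the sign of $\xi$ is $e^{Cv_\nu}\cosh(2Cb_\nu\xi)\ge1$.

If $a\ge A$, keep only the terms with $z\in[\frac18,\frac14]$ and lower $a$ to $A$. Lemma 2 and (4.2) give, with probability $1-o(1)$ and simultaneously for all $\nu$,

$$J(C_a,\nu)/N\ge e^{A/2}\int_{1/8}^{1/4}e^{-Az}dz-o(1)\ge e^{A/4}/8-o(1).$$

If $a\le1/A$, keep only the terms with $z\in[3,A]$ and raise $a$ to $1/A$. In the same way,

$$J(C_a,\nu)/N\ge\int_3^Ae^{-z/A}dz-o(1)\ge(A-3)/e-o(1).$$

Both bounds contradict (4.5). This proves the claim, and with it $\lambda<C<\lambda(1+A/\Delta)$.

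*Bounding the error.* As $C>0$, (3.3) gives $\mathbf E_p\ell_\nu\le\tau\le\mathbf E_p\ell_{\nu^*}+\delta$. Cancelling $\mathbf E_p\xi^2$ leaves $\mathbf E_pu_\nu\le1+\delta$, so $\mathbf E_p[Cu_\nu]\le\kappa$ for large $n$. Since $p$ is proportional to $W_ae^{Cu_\nu}$, this says that

$$P_n[W_aG(Cu_\nu)]\le0.\tag{4.6}$$

Let $\zeta=\eta c_\kappa e^{1-\kappa}/(2A)$. Choose a fixed interval $I=[z_0,z_1]\subset(0,\infty)$ such that

$$\int_{[0,\infty)\setminus I}e^{-z/A}dz\le\zeta\eta,\qquad\int_Ie^{-Az}dz\ge\frac1{2A}.$$

By Markov's inequality, $P_n[(1-1_I)W_{1/A}]\le\zeta$ outside an event of probability $\eta+o(1)$. We have $W_a\le W_{1/A}$ on the sample, and $G\ge-e^{\kappa-1}$ everywhere. So the examples outside $I$ contribute at least $-e^{\kappa-1}\zeta$ to (4.6), however well the ensemble fits them. Lemma 2 now yields

$$P[1_IW_aG(Cu_\nu)]\le e^{\kappa-1}\zeta+o(1).$$

Average over the sign of $\xi$, and apply Lemma 1 with $v=Cv_\nu$ and $t=2Cb_\nu|\xi|$. For $z\in I$ we have $t^2\ge4\lambda L(1-\delta z_1)b_\nu^2$. Since $x$ and $\xi$ are independent,

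$$c_\kappa\,P[1_IW_a]\,\Big(4\lambda L(1-\delta z_1)\|b_\nu\|^2-\theta_\kappa^2\Big)\le e^{\kappa-1}\zeta+o(1).$$

By (4.2), $P[1_IW_a]\ge1/(2A)$ for large $n$. Hence, with probability at least $1-2\eta-o(1)$, every stationary ensemble satisfies

$$L\,\|b_\nu\|^2\le\frac{\theta_\kappa^2+\eta+o(1)}{4\lambda}.$$

We may take $\kappa$ arbitrarily close to $\lambda$ and $\eta$ arbitrarily small, so the theorem follows. ∎

Note that $1/(2\sum_tc_t)$ converges to $s^2$, so the coefficients estimate the noise variance. Also, since $C>\lambda$, the population version of $J$ is infinite at the ensemble returned.

## 5 Comparison with Other Algorithms

We first compare the algorithm with all other reweighting boosters. The booster may know $\mathcal D$ and the law of the noise.

**Theorem 2:** *Let $d=n^{o(1)}$ and $Q\ge1$ satisfy $\ln n\cdot\ln(nQ)=o(d)$, and let $\epsilon>0$. For every reweighting booster making at most $Q$ calls and every large $n$, there is a problem of capacity at most $d$ on which, with probability $1-o(1)$, its error is at least*

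*(a) $(K(s)-\epsilon)/\ln n$, if the noise is $N(0,s^2)$;*

*(b) $\frac14(\sqrt{r^2+2}-r)^2-\epsilon$, if $|\xi|\le r$, and so $\frac12-\epsilon$ if there is no noise;*

*(c) a positive constant depending only on $B$, if the noise has a positive differentiable density $\phi$ with $|(\ln\phi)'(t)|\le B/(1+|t|)$, as every Student law does.*

**Proof:** We hide $g$ as the average of random hypotheses that **WeakLearn** never needs to reveal. Random targets and hypotheses are a standard device in lower bounds for boosting (Freund, 1995; Karbasi & Larsen, 2024). Here the learner is an exact minimizer, so we must also supply uninformative hypotheses that fit each requested reweighting at least as well.

*The amplitude.* Let $y=b\sigma+\xi$, where $\sigma$ is a uniform sign, and put $\mu(y)=\mathbf E[b\sigma\mid y]$. We choose $b\in(0,\frac34]$, a multiple of $1/n$, so that for some fixed $\eta\in(0,1)$,

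$$n\Pr\big(2y\mu(y)>1-\eta\big)\to0.\tag{5.1}$$

In each case we round the stated value down to a multiple of $1/n$.

- In case (a), $\mu(y)=b\tanh(by/s^2)$. Let $R=s\sqrt{2L}$, fix $\theta'\in(0,\theta_\lambda)$, and take $b=s^2\theta'/R$. We have $n\Pr(|\xi|>R)\to0$. When $|\xi|\le R$, we have $2y\mu(y)\le\theta'\tanh\theta'/\lambda+o(1)$, which gives (5.1). Moreover $Lb^2\to\theta'^2/(4\lambda)$, which is arbitrarily close to $K(s)$.
- In case (b), $2y\mu(y)\le2b(r+b)$, so any constant $b<\frac12(\sqrt{r^2+2}-r)$ works.
- In case (c), $\mu(y)=b\tanh\big(\frac12\ln\frac{\phi(y-b)}{\phi(y+b)}\big)$. Since $1+|t|\ge|y|$ whenever $|t-y|\le b$, we get $2y\mu(y)\le2Bb^2$. A small constant $b$ works.

It remains to prove that (5.1) forces error at least $(1-o(1))b^2$.

*The problem.* Set

$$\Lambda=\sqrt{2\ln(n^2Q)},\qquad m=\lceil24\Lambda^2/\eta^2\rceil,\qquad k=5m.$$

Then $k<n$ for large $n$. Let $X$ be a field of characteristic two with $n^3\le|X|<2n^3$, and let $\mathcal D$ be uniform.

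Independently for each $x$, draw a uniform sign $\sigma_x$ and put $g(x)=b\sigma_x$. Then draw $(h_1(x),\dots,h_{2n}(x))$ uniformly among the sign vectors with average $g(x)$. Thus $g$ is the average of the $h_j$.

Let $\chi:X\to\{\pm1\}$ be a nontrivial additive character. Let $U$ consist of the compositions of $\chi$ with polynomials of degree less than $2m$. This set is closed under negation and has at most $|X|^{2m}$ members. A random polynomial gives $2m$-wise independent uniform signs.

A *decoy* is a function $X\to[-1,1]$ that differs from a member of $U\cup\{0\}$ at no more than $k$ points. Let $H$ consist of the decoys and the $h_j$. By Cauchy–Schwarz, the $[-1,1]$-valued functions supported on at most $k$ points have capacity at most $k$. Every member of $H$ is twice such a function plus a member of $U\cup\{0,h_1,\dots,h_{2n}\}$. So $H$ has capacity $O(k+m\ln n)=o(d)$.

**WeakLearn** picks a best decoy by a fixed rule, and returns it unless some $h_j$ is strictly better. In that case it returns a best $h_j$.

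*One call.* With probability $1-o(1)$, the $x_i$ are distinct and $2y_i\mu(y_i)\le1-\eta$ for all $i$. Condition on such a sample, and fix $j$ and $p$. The signs $h_j(x_i)$ are then independent, with means $\mu(y_i)\in[-b,b]$.

Put $\alpha_i=p_iy_i$, and number the examples so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$. As is usual for Rademacher sums (Montgomery-Smith, 1990), we treat the largest coefficients separately. Define

$$q=\sum_{i>k}p_i,\qquad S^2=\sum_{i>k}\alpha_i^2 .$$

Each event $h_j(x_i)y_i\le0$ has probability at least $1/8$. By Hoeffding's inequality, except with probability $e^{-k/128}+e^{-\Lambda^2/2}\le2/(n^2Q)$, both of the following hold:

$$\#\{i\le k:h_j(x_i)y_i\le0\}\ge\frac k{16},\qquad\sum_{i>k}\alpha_i\big(h_j(x_i)-\mu(y_i)\big)\le\Lambda S.$$

We show that some decoy is then at least as good as $h_j$.

On the first $k$ examples, give the decoy the value in $[-1,1]$ nearest to $y_i$. It is no worse than $h_j$ on any of them, and it gains at least $2|\alpha_i|$ when $h_j(x_i)y_i\le0$. Its total gain there is at least $k|\alpha_k|/8$.

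On the remaining examples, measure weighted squared error relative to that of the zero function. The relative cost of $h_j$ is

$$q-2\sum_{i>k}\alpha_ih_j(x_i)\ge\eta q-2\Lambda S.\tag{5.2}$$

If $2\Lambda S\le\eta q+k|\alpha_k|/8$, it suffices to extend the decoy by zero.

Otherwise $q<2\Lambda S/\eta$ and $|\alpha_k|<16\Lambda S/k$. The latter implies $\alpha_k^2\le S^2/(2m)$. Draw $f\in U$ from a random polynomial. In the expansion of the moment below, all terms have nonnegative expectation. Keeping those in which $m$ distinct indices each occur twice gives

$$\mathbf E\Big(\sum_{i>k}\alpha_if(x_i)\Big)^{2m}\ge(2m-1)!!\,(S^2-m\alpha_k^2)^m\ge m!\,(S^2/2)^m\ge(mS^2/6)^m.$$

So some $f\in U$ has $\sum_{i>k}\alpha_if(x_i)\ge S\sqrt{m/6}\ge2\Lambda S/\eta$. Extend the decoy by this $f$. Its relative cost is at most $q-4\Lambda S/\eta\le-2\Lambda S$, which by (5.2) is no more than that of $h_j$.

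*All calls.* Consider a simulated run in which every call is answered by the chosen decoy. Its queries and output depend only on the sample and the booster's random bits. Condition on these, and take a union bound over the $Q$ queries and the $2n$ hypotheses $h_j$. Except with probability $4/n$, no $h_j$ is strictly better at any query, and the real run coincides with the simulated one.

The simulated output $\hat y$ is independent of the signs $\sigma_x$ at unsampled points. Clipping it to $[-b,b]$ can only reduce its error. At those points the variables $(\hat y(x)-b\sigma_x)^2/b^2$ are then conditionally independent, lie in $[0,4]$, and have mean at least $1$. By Chebyshev's inequality, $\|\hat y-g\|^2\ge(1-o(1))b^2$ with probability $1-o(1)$. Averaging over the construction yields a fixed problem with the same guarantee. ∎

We next compare with residual fitting, by recalling the relaxed greedy method (Jones, 1992; Lee, Bartlett & Williamson, 1996). Start from $\hat y_0=0$. At stage $t$, put $\gamma=2/(t+1)$, fit $f_t$ by unweighted least squares to the labels $(y_i-(1-\gamma)\hat y_{t-1}(x_i))/\gamma$, and set $\hat y_t=(1-\gamma)\hat y_{t-1}+\gamma f_t$.

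Let $E_t$ be the training error of $\hat y_t$ minus that of $g$. Comparing $f_t$ with a draw from $\nu^*$ gives $E_t\le(1-\gamma)E_{t-1}+\gamma^2$, so $E_T\le4/(T+1)$. Symmetrization and contraction then give

$$\mathbf E\|\hat y_T-g\|^2\le\frac4{T+1}+O\big(\sqrt{d/n}\big)$$

for any centered noise of finite variance. Thus $\sqrt n$ calls with modified labels achieve error $n^{-1/2+o(1)}$ on the Gaussian problems of Theorem 2. With the original labels, the same learner permits nothing better than order $1/\ln n$.

## 6 Conclusion

We have determined what the Zemel–Pitassi objective learns under Gaussian noise. With the threshold slightly below the largest squared label, it recovers every regression function in the convex hull of the base class, with error at most $(K(s)+o(1))/\ln n$. For capacities satisfying $(\ln n)^2\ll d=n^{o(1)}$, no reweighting booster with polynomially many calls has a better worst-case guarantee, whatever rule it uses to combine its hypotheses. Under zero, bounded or Student noise, no such booster has worst-case error tending to zero.

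The results are asymptotic and worst-case, and they do not predict behavior on a few hundred examples. Theorem 1 covers exact minimizers of the objective and the algorithm with shrinkage. It does not cover the original iteration, which never reduces a coefficient.

Two questions remain. One is whether the algorithm is still optimal when the capacity is a fixed power of $n$. The other is to characterize the noise laws for which reweighting is uniformly consistent, a property that Theorem 2 shows can fail both for tails that are too light and for tails that are too heavy.

## References

[1] Avnimelech, R. & Intrator, N. (1999). Boosting regression estimators. *Neural Computation, 11*, 499-520.

[2] Drucker, H. (1997). Improving regressors using boosting techniques. In *14th International Conference on Machine Learning*.

[3] Duffy, N. & Helmbold, D. (2000). Leveraging for regression. In *13th Conference on Computational Learning Theory*.

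[4] Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation, 121*, 256-285.

[5] Freund, Y. & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119-139.

[6] Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics, 29*, 1189-1232.

[7] Friedman, J. H., Hastie, T., & Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Annals of Statistics, 28*, 337-407.

[8] Hanneke, S., Kontorovich, A., & Sadigurschi, M. (2019). Sample compression for real-valued learners. In *Algorithmic Learning Theory*. arXiv:1805.08254.

[9] Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics, 20*, 608-613.

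[10] Karbasi, A. & Larsen, K. G. (2024). The impossibility of parallelizing boosting. In *Algorithmic Learning Theory*.

[11] Kégl, B. (2003). Robust regression by boosting the median. In *16th Conference on Learning Theory*.

[12] Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[13] Lee, W. S., Bartlett, P. L., & Williamson, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory, 42*, 2118-2132.

[14] Li, T., Beirami, A., Sanjabi, M., & Smith, V. (2021). Tilted empirical risk minimization. In *International Conference on Learning Representations*. arXiv:2007.01162.

[15] Lin, S., Wang, Y., & Xu, L. (2015). Re-scale boosting for regression and classification. arXiv:1505.01371.

[16] Long, P. M. & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning, 78*, 287-304.

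[17] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society, 109*, 517-522.

[18] Qian, J. & Ge, S. (2026). $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866.

[19] Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning, 5*, 197-227.

[20] Yi, Y. & Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.

[21] Zemel, R. S. & Pitassi, T. (2001). A gradient-based boosting algorithm for regression problems. In *Advances in Neural Information Processing Systems 13*. We follow the version whose objective contains the threshold $\tau$.

[22] Zhang, T. & Yu, B. (2005). Boosting with early stopping: convergence and consistency. *Annals of Statistics, 33*, 1538-1579.
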